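# Efficient Bandit Convex Optimization with Quadratic Losses: A Short Proof by Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

Suggala, Ravikumar and Netrapalli (COLT 2021) proved that their regularized bandit Newton algorithm has regret $\tilde O(d^{11}(d+\nu)^5\sqrt T)$, with high probability, against an adaptive adversary whose losses are close to convex quadratics. We give a short proof of this theorem for the same algorithm. The proof rests on the fact that the focus region always keeps a $T^{-d}$ fraction of its initial volume. This one fact bounds the number of focus region updates, makes pointwise concentration uniform, and bounds the cost of exploration. No matrix concentration, covering nets or stability estimates for the iterates are needed. The argument improves the bound to $\tilde O(d^7\nu^3\sqrt T)$ and removes the Lipschitz and diameter hypotheses. At the price of one more factor of $\nu$, it applies to every self-concordant barrier.

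**Keywords:** Bandit Convex Optimization, Quadratic Losses, Focus Regions, Self-Concordance

## 1. Introduction

In bandit optimization, a learner picks a point $y_t$ from a convex body $\mathcal X\subset\mathbb R^d$ in each of $T$ rounds. An adversary picks a loss $f_t$, and the learner sees only the number $f_t(y_t)$. The learner wants to keep the regret

$$\mathrm{Reg}_T=\sup_{x\in\mathcal X}\sum_{t=1}^T\big(f_t(y_t)-f_t(x)\big)$$

small. Suggala et al. (2021) gave an efficient algorithm with $\tilde O(\sqrt T)$ regret when each $f_t$ is uniformly close to a convex quadratic. It takes Newton steps with estimated gradients and Hessians, confines its iterates to a shrinking *focus region*, and restarts when its estimated regret is very negative. The analysis occupies about twenty pages and draws on a separate warm-up proof. Much of that work goes into controlling noisy Hessians on a random region and in a random norm.

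**This Work.** We reprove their main result, Theorem 6, with the algorithm unchanged. That theorem allows any suitable choice of hyper-parameters, and we make our own. The only outside results we use are the scalar Azuma–Hoeffding inequality and textbook properties of self-concordant barriers.

**Techniques.** Three observations shorten the proof.

1. *Volume makes concentration uniform.* The estimation error is a quadratic function of the comparator. A quadratic that is large at one point of a convex body is large on a $16^{-d}$ fraction of it. By Azuma's inequality and Fubini's theorem, the error is large only on a much smaller set.
2. *Values control Hessians.* The Hessian of a quadratic is a second difference of its values. So the scalar bound already implies the required matrix bound.
3. *A sublevel set supplies the volume.* Until the algorithm restarts, the focus region contains a whole sublevel set of the cumulative loss. This set contains the best comparator. It also contains a copy of the initial region scaled by $1/T$.

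We keep the regret decomposition and the log-determinant bound of Suggala et al. We also keep the negative term produced by increasing the learning rate, an idea that they take from Bubeck et al. (2017).

**Paper Organization.** Section 2 gives the setting, Section 3 the result, and Section 4 the related work. Section 5 recalls the algorithm and Section 6 analyzes it. Section 7 treats computation and Section 8 concludes. Two short background calculations are in the appendices.

## 2. Problem Setting and Background

**Notation.** For $A\succeq0$, write $\|h\|_A^2=h^\top Ah$. The Bregman divergence of a differentiable, possibly nonconvex, function $g$ is $\Phi_g(u,x)=g(u)-g(x)-\langle\nabla g(x),u-x\rangle$. Put $\psi(r)=\min\{r,r^2\}$. A *quadratic* is a polynomial of degree at most two. Every quadratic $p$ satisfies

$$h^\top(\nabla^2p)h=p(x+h)-2p(x)+p(x-h).\tag{1}$$

**Problem Setting.** The set $\mathcal X$ is convex and compact with nonempty interior, and $T\ge2$. Knowing the first $t-1$ rounds, the adversary chooses $f_t$ and a convex quadratic $q_t$ such that

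$$|q_t|\le B\quad\text{and}\quad|f_t-q_t|\le\epsilon\qquad\text{on }\mathcal X.$$

The function $f_t$ need not be convex. We write $H_t=\nabla^2q_t\succeq0$. The expectation $\mathbb E_t$ conditions on the first $t-1$ rounds and on $(f_t,q_t)$.

### 2.1. One-point Estimates

We use the estimator of Suggala et al. in scalar form. The calculation is in Appendix A.

**Proposition 1.** *Let $M\succ0$, let $v_1,v_2$ be independent and uniform on the unit sphere, and put $y=x+\frac14M^{-1/2}(v_1+v_2)$. For $u\in\mathbb R^d$, let $z=M^{1/2}(u-x)$ and*

$$k(u)=4d\langle v_1,z\rangle+8d^2\langle v_1,z\rangle\langle v_2,z\rangle.$$

*Then every quadratic $q$ satisfies*

$$\mathbb E[q(y)k(u)]=q(u)-q(x),\qquad\mathbb E[q(y)]=q(x)+\tfrac1{16d}\operatorname{tr}(M^{-1}\nabla^2q).$$

### 2.2. Self-Concordant Barriers

Let $R$ be a $\nu$-self-concordant barrier of $\mathcal X$, with $\nu\ge1$, and write $\|h\|_x=\|h\|_{\nabla^2R(x)}$. Thus $R$ is a convex $C^3$ function on $\operatorname{int}\mathcal X$ that tends to infinity at the boundary, and

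$$|\nabla^3R(x)[h,h,h]|\le2\|h\|_x^3,\qquad|\langle\nabla R(x),h\rangle|\le\sqrt\nu\,\|h\|_x.$$

Let $x_1$ minimize $R$, normalize $R(x_1)=0$, and put $\mathcal X_\xi=\xi x_1+(1-\xi)\mathcal X$ for $0<\xi<1$. The following standard facts hold for $x,u\in\operatorname{int}\mathcal X$ (Nemirovski, 2004; Nesterov, 2018, Chapter 5).

- **(P1)** $\nabla^2R(x)\succ0$, and $x+h\in\mathcal X$ whenever $\|h\|_x\le1$.
- **(P2)** If $S\succeq0$ and $r=\|u-x\|_{\nabla^2R(x)+S}$, then
$$\Phi_R(u,x)+\tfrac12\|u-x\|_S^2\ \ge\ r-\log(1+r)\ \ge\ \psi(r)/4.$$
This is the usual growth bound, applied to the self-concordant function $R+\frac12\|\cdot\|_S^2$.
- **(P3)** $0\le R\le\nu\log(1/\xi)$ on $\mathcal X_\xi$.

Suggala et al. impose one more condition, their Assumption 3.

**Assumption 2.** *For $x,u\in\operatorname{int}\mathcal X$, we have $\nabla^2R(x)\preceq(1+\|u-x\|_x)^2\,\nabla^2R(u)$.*

Every barrier satisfies the following weaker statement, proved in Appendix B. It is needed only to go beyond the original theorem.

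**Proposition 3.** *For $x,u\in\mathcal X_\xi$, we have $\nabla^2R(x)\preceq\big(6+8\sqrt\nu\,\|u-x\|_x+8\nu\log(1/\xi)\big)^2\,\nabla^2R(u)$.*

## 3. Main Results

**Theorem 4 (Approximately quadratic losses).** *Let $\delta\in(0,1)$ and $L=\log(32d\nu T/\delta)$. Run Algorithm 1 with the hyper-parameters (2) below. Under Assumption 2, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T=O\Big(d^6\nu^3L^5\big(B\sqrt{dTL}+\epsilon T\big)\Big).$$

*Without Assumption 2, the same bound holds with $\nu^4$ in place of $\nu^3$.*

**Remarks.**

- For $\epsilon=O(dBT^{-1/2})$, the first bound is $\tilde O(Bd^7\nu^3\sqrt T)$. This implies Theorem 6 of Suggala et al., whose bound is $\tilde O(d^{11}(d+\nu)^5\sqrt T)$ with $B$ suppressed.
- No bound on the diameter of $\mathcal X$ or on the Lipschitz constants of the $q_t$ is used.
- Table 1 shows what replaces each main step of the original proof.

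| Step | Suggala et al. (2021) | This paper |
|---|---|---|
| Loss concentration | Net over the focus region (Lemma 25) | Azuma and Fubini |
| Hessian concentration | Matrix Azuma, a Lipschitz cutoff and a net of matrices (Lemma 23) | Identity (1) |
| Newton step | Stability of the iterates and their norms (Lemma 21) | Lower bound on the minimum value |
| Number of updates and location of the comparator | Contradiction argument using diameter and Lipschitz bounds (Lemma 22, Appendix E.2) | One set inclusion |

*Table 1: The two analyses. Numbers in the middle column refer to the original paper.*

## 4. Related Work

Flaxman et al. (2005) used one-point gradient estimates for convex bandits. Abernethy et al. (2008) combined such estimates with barriers to obtain $\sqrt T$ regret for linear losses. Bubeck et al. (2017), building on a restart idea of Hazan and Li (2016), combined focus regions, restarts and increasing learning rates. Suggala et al. (2021) brought these devices to a Newton method.

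Later second-order methods handle general convex losses. Fokkema et al. (2024) obtain regret $\tilde O(d^{3.5}\sqrt T)$ and simplify the restart mechanism. Bakhtiari et al. (2026) obtain $\tilde O(d^{1.5}\sqrt T)$, and He and Zhang (2026) reach that rate with $O(d^2)$ arithmetic operations per round. These rates are better than ours. They concern different algorithms and are stated for exactly convex losses. Their analyses also have to control a steep convex extension of the loss outside the domain, which does not arise here.

Several of our tools have familiar sources. Lemma 6(a) is an elementary case of the multivariate Remez inequality (Brudnyi and Ganzburg, 1973). Lemma 6(b) is Lemma 5 of Bubeck et al. (2017) with a weaker constant. Shrinking the domain toward a good comparator is the volume argument of Blum and Kalai (1999). The log-determinant bound goes back at least to Hazan et al. (2007). Integrating over comparators is related to the method of mixtures (de la Peña et al., 2004), and He and Zhang (2026, Appendix A) use an integral to bound an affine martingale on a fixed ball. Here the martingale is quadratic and the region is random, so the volume bound and the concentration bound must feed each other in an induction.

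## 5. Regularized Bandit Newton Algorithm

We recall the algorithm of Suggala et al. An *epoch* is a run between restarts. Each epoch uses the same hyper-parameters and numbers its rounds from 1. Play stops after $T$ rounds in total.

> **Algorithm 1.** *Input:* $R,T,\eta_1,\alpha,\beta,\gamma,\lambda$.
>
> Begin each epoch with $R_1=R$, $x_1=\arg\min R$, $M_1=\nabla^2R(x_1)$ and $F_1=\mathcal X_\xi$, where $\xi=T^{-4}$. In round $t$:
>
> 1. **Estimate.** Draw independent uniform unit vectors $v_{1,t},v_{2,t}$ and put $y_t=x_t+\lambda M_t^{-1/2}(v_{1,t}+v_{2,t})$. If $y_t\in\mathcal X$, play it and set
> $$\hat g_t=\frac d\lambda f_t(y_t)M_t^{1/2}v_{1,t},\qquad\hat H_t=\frac{d^2}{2\lambda^2}f_t(y_t)M_t^{1/2}(v_{1,t}v_{2,t}^\top+v_{2,t}v_{1,t}^\top)M_t^{1/2}.$$
> Otherwise play $x_t$ and set both estimates to zero. Define
> $$\ell_t(u)=\langle\hat g_t,u-x_t\rangle+\tfrac12(u-x_t)^\top\hat H_t(u-x_t).$$
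> 2. **Restart test.** If $\min_{u\in F_t}\eta_1\sum_{s\le t}\ell_s(u)\ge\beta$, begin a new epoch.
> 3. **Newton step.** Put $R_{t+1}(u)=R_t(u)+\frac{\eta_t}2(u-x_t)^\top\hat H_t(u-x_t)$, and set
> $$x_{t+1}\in\arg\min_{u\in F_t}\ \eta_t\langle\hat g_t,u\rangle+\Phi_{R_{t+1}}(u,x_t),\qquad M_{t+1}=\nabla^2R_{t+1}(x_{t+1}).$$
> 4. **Focus region.** Let $E_{t+1}=\{u:\|u-x_{t+1}\|_{M_{t+1}}\le\alpha\}$. If $\mathrm{Vol}(F_t\cap E_{t+1})\le\frac12\mathrm{Vol}(F_t)$, set $F_{t+1}=F_t\cap E_{t+1}$ and $\eta_{t+1}=(1+\gamma)\eta_t$. Otherwise set $F_{t+1}=F_t$ and $\eta_{t+1}=\eta_t$.

In the original notation, $\ell_t=\hat f_t-\hat f_t(x_t)$. When the first case of step 4 occurs, we call $t+1$ a *cut*. The algorithm requires $M_t\succ0$, which we prove on the success event. What it does otherwise is irrelevant.

## 6. Analysis

Note that $L>4$. We choose

$$\begin{gathered}\lambda=\tfrac14,\qquad\beta=10\nu L,\qquad\gamma=\frac1{3dL},\qquad\alpha=200\,dL\beta,\\ \eta_1=\frac{2^{-16}}{d^2\kappa^2\,(B\sqrt{dTL}+\epsilon T)}.\end{gathered}\tag{2}$$

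Here, with $\rho=8d\alpha$, we take $\kappa=3\rho$ under Assumption 2 and $\kappa=17\sqrt\nu\,\rho$ otherwise. By Assumption 2 or Proposition 3, respectively,

$$x,u\in F_1,\quad\|u-x\|_x\le2\rho\quad\Longrightarrow\quad\nabla^2R(x)\preceq\kappa^2\nabla^2R(u).\tag{3}$$

Theorem 4 reduces to a statement about one epoch.

**Theorem 5 (Regret).** *Condition on the history before an epoch, and let $n$ be its random length. With probability at least $1-\delta/T$, the algorithm is well defined and plays $y_t$ throughout the epoch, and every $u\in F_1$ satisfies*

$$\eta_1\sum_{t=1}^n\big(q_t(y_t)-q_t(u)\big)\le\begin{cases}0&\text{if the epoch ends with a restart},\\2\beta&\text{otherwise}.\end{cases}$$

**Proof of Theorem 4.** There are at most $T$ epochs, so with probability at least $1-\delta$ the conclusion of Theorem 5 holds for all of them. Only the last epoch can end without a restart. Given $x\in\mathcal X$, let $u=\xi x_1+(1-\xi)x\in F_1$. Convexity gives $q_t(u)\le q_t(x)+2B\xi$. Summing over epochs,

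$$\mathrm{Reg}_T\le2\beta/\eta_1+2B\xi T+2\epsilon T.$$

Substituting (2) gives the result. ∎

### 6.1. Intermediate Results

**Lemma 6 (Volumes).** *Let $G\subset\mathbb R^d$ be a convex body.*

*(a) For a quadratic $p$, the set $\{u\in G:|p(u)|\ge\frac12\max_G|p|\}$ has volume at least $16^{-d}\mathrm{Vol}(G)$.*

*(b) If $E$ is an ellipsoid centered at the origin and $\mathrm{Vol}(G\cap E)\ge\frac12\mathrm{Vol}(G)$, then $G\subseteq8dE$.*

**Proof.** (a) Let $|p|$ attain its maximum $m$ over $G$ at $u$. For $z\in G$, put $\phi(\theta)=p((1-\theta)u+\theta z)$. Then $|\phi'(0)|=|-3\phi(0)+4\phi(\frac12)-\phi(1)|\le8m$, and likewise $|\phi'(1)|\le8m$. Since $\phi'$ is affine, $|\phi'|\le8m$ on $[0,1]$. Hence $|p|\ge m/2$ on $\frac{15}{16}u+\frac1{16}G$.

(b) Use the norm whose unit ball is $E$, and suppose that some $u\in G$ has $\|u\|>8d$. For $\theta\in\{0,\frac1{4d},\frac1{2d}\}$, the set $\theta u+(1-\theta)(G\cap E)$ lies in $G$ and within distance 1 of $\theta u$. These three sets are therefore disjoint. Since $(1-\theta)^d\ge1-d\theta$, their total volume is at least $\frac94\mathrm{Vol}(G\cap E)>\mathrm{Vol}(G)$, a contradiction. ∎

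Fix an epoch, and define

$$r_t(u)=\|u-x_t\|_{M_t},\qquad\Psi_t(u)=\Phi_{R_t}(u,x_t),\qquad\tilde M_t=\nabla^2R(x_t)+\sum_{s<t}\eta_sH_s.$$

Put $F_0=F_1$. Call round $t$ *good* if the epoch reaches it and the following hold for every $s\le t$:

- **(I1)** $\frac12\tilde M_s\preceq M_s\preceq2\tilde M_s$.
- **(I2)** $\Psi_s(u)\ge\psi(r_s(u))/16$ for all $u\in F_{s-1}$.
- **(I3)** $\mathrm{Vol}(F_s)\ge T^{-d}\mathrm{Vol}(F_1)$.

Whether round $t$ is good is determined before $v_{1,t},v_{2,t}$ are drawn. Round 1 is good by (P2). We will show that, with high probability, every round of the epoch is good.

**Lemma 7 (Good rounds).** *If round $t$ is good, then $y_t\in\mathcal X$, $\eta_t\le2\eta_1$, $r_t\le\rho$ on $F_t$, and $\mathrm{Vol}(F_t)\ge(2T)^{-d}\mathrm{Vol}(\mathcal X)$.*

**Proof.** By (I1), $\|y_t-x_t\|_{x_t}\le\sqrt2\,r_t(y_t)<1$, so (P1) gives $y_t\in\mathcal X$.

Each cut at least halves the volume. By (I3), there have been at most $d\log_2T$ cuts, so $\eta_t\le e^{\gamma d\log_2T}\eta_1\le2\eta_1$.

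For $t=1$, (P2) and (P3) give $\psi(r_1)\le4R\le16\nu L$ on $F_1$, so $r_1\le\rho$ there. If $t$ is a cut, then $F_t\subseteq E_t$. In the remaining case, Lemma 6(b) applies to $F_t$ and $E_t$ with the origin at $x_t$.

The last claim follows from (I3) and $1-\xi\ge\frac12$. ∎

### 6.2. Concentration of Loss Estimates

In a good round, $\ell_t(u)=f_t(y_t)k_t(u)$, where $k_t$ is the function of Proposition 1 with $x=x_t$ and $M=M_t$. It satisfies

$$|k_t(u)|\le4d\,r_t(u)+8d^2r_t(u)^2.\tag{4}$$

Define the estimation error and an enlarged focus region by

$$e_t(u)=\ell_t(u)-q_t(u)+q_t(x_t),\qquad G_t=\{u\in\mathcal X:r_s(u)\le2\kappa\text{ for all }s\le t\}.$$

Each $e_t$ is a quadratic. Over the good rounds, the $G_t$ are decreasing convex bodies, and $F_t\subseteq G_t$ by Lemma 7.

We use Azuma's inequality in its maximal form. If $Z_1,\dots,Z_T$ are martingale differences bounded in absolute value by $c$, then $\max_t|\sum_{s\le t}Z_s|\le c\sqrt{2Ta}$ with probability at least $1-2e^{-a}$.

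**Lemma 8 (Concentration).** *With probability at least $1-4e^{-L}$, every good round $t$ and every $u\in G_t$ satisfy*

$$\Big|\sum_{s\le t}\eta_1e_s(u)\Big|\le\frac1{64}\qquad\text{and}\qquad\Big|\sum_{s\le t}\eta_se_s(u)\Big|\le\frac1{64}.$$

**Proof.** Let $w_s$ be either of the two weight sequences, and fix $u\in\mathcal X$. If round $s$ is good and $u\in G_s$, put

$$Z_s(u)=w_s\big(q_s(y_s)k_s(u)-q_s(u)+q_s(x_s)\big).$$

Otherwise put $Z_s(u)=0$. These are martingale differences by Proposition 1. On $G_s$, (4) gives $|k_s|\le K:=40d^2\kappa^2$, so $|Z_s(u)|\le4\eta_1BK$.

Call $u$ *exceptional* if $\max_t|\sum_{s\le t}Z_s(u)|>8\eta_1BK\sqrt{dTL}$. Suppose that $t$ is good and $u\in G_t$ is not exceptional. Since $|f_s-q_s|\le\epsilon$,

$$\Big|\sum_{s\le t}w_se_s(u)\Big|\le8\eta_1BK\sqrt{dTL}+2\eta_1K\epsilon T\le\frac{320}{2^{16}}<\frac1{128}.\tag{5}$$

By Azuma's inequality, each fixed $u$ is exceptional with probability at most $2e^{-2dL}$. By Fubini's theorem and Markov's inequality, with probability at least $1-2e^{-dL}$ the exceptional set has volume less than $e^{-dL}\mathrm{Vol}(\mathcal X)$. For every good $t$, Lemma 7 gives

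$$e^{-dL}\mathrm{Vol}(\mathcal X)\le(32T)^{-d}\mathrm{Vol}(\mathcal X)\le16^{-d}\mathrm{Vol}(G_t).$$

Lemma 6(a) therefore provides a non-exceptional point of $G_t$ at which $|\sum_{s\le t}w_se_s|$ is at least half its maximum over $G_t$. By (5), that maximum is at most $1/64$. A union bound over the two weight sequences finishes the proof. ∎

### 6.3. Properties of the Iterates

This subsection is deterministic. We assume that the event of Lemma 8 holds, that round $t$ is good, and that round $t$ does not trigger a restart. Write

$$Q_t(u)=\eta_1\sum_{s\le t}\big(q_s(u)-q_s(x_s)\big),\qquad\hat Q_t(u)=\eta_1\sum_{s\le t}\ell_s(u).$$

The function $Q_t$ is convex, and $|Q_t-\hat Q_t|\le1/64$ on $F_t$.

**Lemma 9 (Curvature).** *Properties (I1) and (I2) hold for $s=t+1$.*

**Proof.** The quadratic $\sum_{s\le t}\eta_se_s$ is bounded in absolute value by $1/64$ on $G_t$. Its Hessian is $\Delta=\sum_{s\le t}\eta_s(\hat H_s-H_s)$.

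Fix $x\in F_t$ and put $N(x)=\nabla^2R(x)+\sum_{s\le t}\eta_sH_s$. For $s\le t$ we have $\|x-x_s\|_{x_s}\le\sqrt2\,r_s(x)\le2\rho$. So (I1) and (3) give $M_s\preceq2\tilde M_s\preceq2\kappa^2N(x)$.

Let $\|h\|_{N(x)}\le1$. Then $x\pm h\in\mathcal X$ by (P1), and $r_s(x\pm h)\le\rho+\sqrt2\kappa\le2\kappa$ for all $s\le t$. Thus $x$ and $x\pm h$ lie in $G_t$, and (1) gives $|h^\top\Delta h|\le1/16$. That is,

$$-\tfrac1{16}N(x)\preceq\Delta\preceq\tfrac1{16}N(x)\qquad\text{for all }x\in F_t.\tag{6}$$

At $x=x_{t+1}$ we have $N(x)=\tilde M_{t+1}$ and $N(x)+\Delta=M_{t+1}$. This proves (I1).

Now let $u\in F_t$, $h=u-x_{t+1}$ and $r=\|h\|_{\tilde M_{t+1}}$. By (6), $|h^\top\Delta h|\le r^2/16$. Applying (1) to $u$, $x_{t+1}$ and their midpoint also gives $|h^\top\Delta h|\le1/4$. Hence $|h^\top\Delta h|\le\psi(r)/4$. By (P2),

$$\Psi_{t+1}(u)=\Phi_R(u,x_{t+1})+\tfrac12\sum_{s\le t}\eta_s\|h\|_{H_s}^2+\tfrac12h^\top\Delta h\ \ge\ \frac{\psi(r)}8.$$

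Since $r_{t+1}(u)\le\sqrt2\,r$, this proves (I2). ∎

**Lemma 10 (Focus region).** *We have $\hat Q_t\ge-\beta/2$ on $F_t$, and*

$$C:=\{u\in F_1:Q_t(u)\le\beta+1\}\subseteq F_{t+1}.$$

*Moreover, (I3) holds for $s=t+1$.*

**Proof.** *Step 1: the mirror descent inequality.* For $s\le t$, the point $x_{s+1}$ minimizes $J_s=\Psi_s+\eta_s\ell_s$ over $F_s$. On $F_s$ we have $r_s\le\rho$, so (4) and (2) give

$$\eta_s|\ell_s|\le24\,\eta_1(B+\epsilon)d^2\rho\,r_s\le\frac{r_s}{16\sqrt T}.$$

With (I2), this yields $J_s\ge\frac1{16}\big(\psi(r_s)-r_s/\sqrt T\big)\ge-1/T$ on $F_s$.

The function $J_s-R_{s+1}$ is affine. First-order optimality, which does not require $J_s$ to be convex, therefore gives for $u\in F_s$

$$\Psi_{s+1}(u)=\Phi_{J_s}(u,x_{s+1})\le J_s(u)-J_s(x_{s+1})\le\Psi_s(u)+\eta_s\ell_s(u)+1/T.$$

Multiply by $a_s=\eta_1/\eta_s\in[\frac12,1]$ and sum over $s\le t$. Since $\Psi_1=R\le4\nu L$ on $F_1$, every $u\in F_t$ satisfies

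$$a_t\Psi_{t+1}(u)+\sum_{s=2}^t(a_{s-1}-a_s)\Psi_s(u)\le\hat Q_t(u)+\beta/2.\tag{7}$$

Every term on the left is nonnegative, by (I2) and Lemma 9. This proves the first claim.

*Step 2: no cut removes a point of $C$.* Let $u\in C\cap F_t$. The right side of (7) is then at most $2\beta$. If $s\le t$ is a cut, the coefficient of $\Psi_s$ is $\gamma a_s\ge\gamma/2$. The coefficient of $\Psi_{t+1}$ is also at least $\gamma/2$. So for every cut $s\le t+1$, (I2) gives

$$\psi(r_s(u))\le64\beta/\gamma<\alpha=\psi(\alpha).$$

Thus $u$ lies in the open set $U=\bigcap_{\text{cuts }s\le t+1}\operatorname{int}E_s$, which is $\mathbb R^d$ if there are no cuts. Conversely, $C\cap U\subseteq F_{t+1}\subseteq F_t$. Hence $C\cap F_t=C\cap U$ is both closed and open in $C$.

This set is nonempty. Indeed, there was no restart, so some $u_0\in F_t$ has $\hat Q_t(u_0)<\beta$, and then $Q_t(u_0)\le\beta+\frac1{64}$. The convex set $C$ is connected, so $C=C\cap U\subseteq F_{t+1}$.

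*Step 3: $C$ is large.* For $u\in F_1$, convexity gives

$$Q_t\big((1-\tfrac1T)u_0+\tfrac1Tu\big)\le\beta+\tfrac1{64}+2\eta_1B\le\beta+1.$$

Therefore $(1-\frac1T)u_0+\frac1TF_1\subseteq C\subseteq F_{t+1}$, which proves (I3). ∎

### 6.4. Main Argument for Theorem 5

Apply Azuma's inequality to the differences $q_t(y_t)-\mathbb E_tq_t(y_t)$, set to zero in rounds that are not good. With probability at least $1-2e^{-L}$, their sum is at most $2B\sqrt{2TL}\le1/\eta_1$. We work on the intersection of this event with that of Lemma 8. Its probability is at least $1-6e^{-L}\ge1-\delta/T$.

By Lemmas 9 and 10 and induction, all $n$ rounds are good. In particular, $M_t\succ0$ and $y_t\in\mathcal X$ throughout. For $u\in F_1$,

$$\eta_1\sum_{t=1}^n\big(q_t(y_t)-q_t(u)\big)=\eta_1\sum_{t=1}^n\big(q_t(y_t)-q_t(x_t)\big)-Q_n(u).\tag{8}$$

**Bounding the exploration term.** Let $A_t=\kappa^{-2}M_1+\sum_{s\le t}\eta_sH_s$. Since $r_1(x_t)\le\rho$, (3) gives $\kappa^{-2}M_1\preceq\nabla^2R(x_t)$. By (1) and (P1), $H_t\preceq4B\nabla^2R(x_t)$, so $\eta_tH_t\preceq\nabla^2R(x_t)$. Hence $A_t\preceq2\tilde M_t\preceq4M_t$ for $1\le t\le n$.

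The ellipsoid $\{r_n\le\rho\}$ contains $F_n$, and $\mathcal X$ contains the ellipsoid $\{r_1\le1\}$. The volume bound of Lemma 7 thus gives $\det M_n\le(2\rho T)^{2d}\det M_1$. Applying $1-a\le-\log a$ to the eigenvalues of $A_t^{-1}A_{t-1}$, we obtain

$$\sum_{t=1}^n\eta_t\operatorname{tr}(M_t^{-1}H_t)\le4\sum_{t=1}^n\operatorname{tr}\big(I-A_t^{-1}A_{t-1}\big)\le4\log\frac{\det A_n}{\det A_0}\le8d\log(4\kappa\rho T).$$

Here $\rho=16000\,d^2\nu L^2\le e^{4L}$, so $4\kappa\rho T\le68\sqrt\nu\,T\rho^2\le e^{10L}$. By the second identity of Proposition 1, the first term on the right of (8) is at most $5L+1\le\beta/2+1$.

**Case 1 (no restart).** By Lemma 10, $Q_n\ge-\beta/2-1$ on $F_n$, and $Q_n>\beta+1$ on $F_1\setminus F_n$. So (8) is at most $\beta+2\le2\beta$.

**Case 2 (restart).** The restart test gives $Q_n\ge\beta-1$ on $F_n$. If $u\in F_1\setminus F_n$, then $n\ge2$, and Lemma 10 for round $n-1$ gives $Q_n(u)\ge Q_{n-1}(u)-2\eta_1B\ge\beta$. So (8) is at most $2-\beta/2<0$. ∎

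## 7. Implementation

Our learning rate is larger than the original one, so we check that the subproblems remain tractable on the success event.

**Focus region update.** By (I3), $F_t$ is the intersection of $\mathcal X_\xi$ with at most $d\log_2T$ ellipsoids. The sampling problem behind the volume test therefore has the same form as in Suggala et al. (2021, Section 7).

**Newton step.** At $x\in F_t$, the objective has Hessian $N(x)+\Delta$. By (6), it is strictly convex on $F_t$.

**Restart condition.** The function $\hat Q_t$ may be nonconvex. Suggala et al. convexify it by adding a quadratic, as do Fokkema et al. (2024) and Bakhtiari et al. (2026). Here the barrier itself suffices. The proof of (6) works in every good round and applies equally to the Hessian of $\hat Q_t-Q_t$. Hence

$$\nabla^2(R+\hat Q_t)(x)\succeq\big(\tfrac12-\tfrac1{16}\big)N(x)\succ0\qquad\text{for }x\in F_t.$$

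One may thus compute the minimizer $u_0$ of the convex function $R+\hat Q_t$ over $F_t$, and restart when $\hat Q_t(u_0)\ge\beta$.

Theorem 5 holds for this test too. If it does not fire, $u_0$ is the point needed in Lemma 10. If it fires, (P3) gives $\hat Q_t\ge\beta-4\nu L$ on $F_t$, and the bound in Case 2 becomes $2-\nu L<0$. The test is used nowhere else.

## 8. Conclusion

The regret guarantee for the regularized bandit Newton algorithm follows from a scalar concentration bound and a lower bound on the volume of the focus region. Concentration keeps a sublevel set inside the region, and the volume of that set gives concentration in the next round.

**Future work.** We have not optimized the dependence on $d$, and Lemma 8 uses only the range of the estimates. It would be interesting to know how close this algorithm can come to the rates of Bakhtiari et al. (2026) and He and Zhang (2026).

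## References

J. Abernethy, E. Hazan, and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. In *COLT*, 2008.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35, 1999.

Yu. Brudnyi and M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7, 1973.

S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: Exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability*, 32, 2004.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. In *SODA*, 2005.

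H. Fokkema, D. van der Hoeven, T. Lattimore, and J. Mayo. Online Newton method for bandit convex optimisation. In *COLT*, 2024. arXiv:2406.06506.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 69, 2007.

E. Hazan and Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350, 2016.

L. He and L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.

A. Nemirovski. *Interior Point Polynomial Time Methods in Convex Programming*. Lecture notes, 2004.

Yu. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

A. S. Suggala, P. Ravikumar, and P. Netrapalli. Efficient bandit convex optimization: Beyond linear losses. In *COLT*, PMLR 134, 2021.

## Appendix A. Proof of Proposition 1

Write $q(x+M^{-1/2}z)=q(x)+\langle b,z\rangle+\frac12z^\top Az$, where $A=M^{-1/2}(\nabla^2q)M^{-1/2}$. Then

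$$q(y)=q(x)+\tfrac14\langle b,v_1+v_2\rangle+\tfrac1{32}\big(v_1^\top Av_1+v_2^\top Av_2\big)+\tfrac1{16}v_1^\top Av_2.$$

Terms that are odd in $v_1$ or in $v_2$ have mean zero, and $\mathbb E[v_iv_i^\top]=I/d$. Therefore $\mathbb E[q(y)]=q(x)+\operatorname{tr}(A)/(16d)$, and

$$\begin{aligned}\mathbb E[q(y)k(u)]&=d\,\mathbb E\big[\langle b,v_1\rangle\langle v_1,z\rangle\big]+\tfrac{d^2}2\,\mathbb E\big[z^\top v_1v_1^\top Av_2v_2^\top z\big]\\&=\langle b,z\rangle+\tfrac12z^\top Az=q(u)-q(x).\end{aligned}$$

∎

## Appendix B. Proof of Proposition 3

Let $\|h\|_u=\frac12$. The standard local comparison for self-concordant functions (Nesterov, 2018, Chapter 5) gives $\|h\|_{u+\theta h}\le\|h\|_u/(1-|\theta|\,\|h\|_u)\le1$ for $|\theta|\le1$. Hence $R(u+h)-2R(u)+R(u-h)\le1$.

By (P2) and $\psi(r)\ge r-1$, every interior point $z$ satisfies $\|z-x\|_x\le1+4\Phi_R(z,x)$. The triangle inequality now gives

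$$\begin{aligned}2\|h\|_x&\le\|u+h-x\|_x+\|u-h-x\|_x\\&\le2+4\Phi_R(u+h,x)+4\Phi_R(u-h,x)\\&\le6+8\Phi_R(u,x).\end{aligned}$$

The left side equals $\|h\|_x/\|h\|_u$. Finally, (P3) and the gradient bound in the definition of a barrier give $\Phi_R(u,x)\le\nu\log(1/\xi)+\sqrt\nu\,\|u-x\|_x$. ∎
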